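# Topiary: The Limit Shape of a KV Cache Trimmed by Its Own Attention Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Scissorhands justifies KV cache eviction by the persistence of importance, a property of the *uncompressed* model. We ask which tokens persist in the *compressed* cache. For the rule that evicts the lowest-scoring token at every step, we prove a limit shape theorem. On every stationary ergodic stream whose keys have a density, the survivors are asymptotically the tokens whose keys lie in one deterministic convex set, regardless of age. The best cache is the *complement* of a convex set. Consequently, on centered Gaussian streams the rule retains no more attention than random eviction, and on isotropic streams it keeps the worst possible cache.

We then add a history window. On isotropic streams, the Scissorhands counter keeps the best possible cache up to a critical compression ratio, after which it reverses its ranking. Changing its threshold removes the reversal. Averaging the scores instead attains a $1-1/e$ fraction of the offline optimum, in geometric mean of retained attention, on every bounded stationary ergodic stream.

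## 1 Introduction

A language model stores a key and a value for every token it has read. To keep this KV cache under a budget, Liu et al. [1] proposed Scissorhands, which discards tokens that receive little attention. Their argument rests on the *persistence of importance hypothesis*: the tokens that will matter later are among those that have already mattered. They test the hypothesis on the full cache, and they bound the error of eviction assuming that the cache always holds the highest-scoring tokens.

Neither step determines what the algorithm holds after many evictions. Each decision is final, and each depends on the survivors of earlier decisions. We therefore ask: **which tokens persist in a cache that is trimmed by its own attention scores?**

Importance and survival turn out to reward different things. A token is important if *some* queries score it very highly. It survives if *no* query ranks it last. Extreme keys do well on the first criterion and central keys on the second.

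Section 3 makes this exact for the one-at-a-time rule analyzed in [1]. We prove that the cache has a deterministic convex limit shape, without assuming independence or symmetry. We then give a stream on which the hypothesis holds perfectly, yet a cache with room for 99% of the tokens loses almost every pivotal one.

Section 4 treats history windows. We locate the compression ratio at which the Scissorhands counter changes from keeping the important tokens to discarding them. We also prove a constant-factor guarantee for window averaging, against the best offline cache of the same size.

## 2 Problem Description and Related Work

We consider one attention head. Token $t$ has a key $k_t\in\mathbb R^d$ and a nonzero query $q_t\in\mathbb R^d$. The *logit* of token $j$ at step $t$ is $\langle q_t,k_j\rangle$. The stream $(k_t,q_t)_{t\in\mathbb Z}$ is an input that the cache does not affect, and the cache starts reading at $t=1$.

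Unless stated otherwise, the stream is stationary and ergodic, with key law $\nu$ and query law $Q$. Keys and queries may depend on each other and on the past. We write $\mathbb E_q$ for an average over a fresh query $q\sim Q$.

The *attention retained* by $S\subseteq\{1,\dots,T\}$ is
$$M_T(S,q)=\frac{\sum_{j\in S}e^{\langle q,k_j\rangle}}{\sum_{j\le T}e^{\langle q,k_j\rangle}}.$$
The error analysis of [1] works by bounding $1-M_T$. When discussing retained attention, we assume that $Z(q)=\int e^{\langle q,x\rangle}d\nu(x)$ is finite for all $q$. The *importance* of a key is
$$g(x)=\mathbb E_q\big[e^{\langle q,x\rangle}/Z(q)\big].$$
Thus a key $x$ has average score about $g(x)/T$ in the full cache. The function $g$ is convex.

Following [1], a token is *pivotal* at step $t$ if its full-cache score exceeds $1/t$. Consider the tokens from the first half of a sequence that are pivotal during the second half. The *persistence ratio* is the fraction of them that were also pivotal during the first half.

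### 2.1 Eviction Rules

Let $B$ be the budget and $w\le B$ the history window.

**Greedy rule.** At each step $t>B$, add token $t$ and evict the token with the lowest logit. Ties evict the oldest. This is the rule of [1, Section 4.2] and the single-head form of TOVA [2]. We write $S_t$ for its cache after step $t$.

**Counter rule.** Whenever the cache reaches $B$ tokens, say at step $t$, each of the last $w$ queries computes its softmax over the cache. It marks every token whose score is below $1/t$. The $B/2$ tokens with the most marks are evicted, with arbitrary tie-breaking. This is Algorithm 2 of [1] with the drop amount used there. We take $B$ even, and omit the recent window and the causal mask inside the history window.

**Averaging rule.** At each step $t>B$, add token $t$. Compute the softmax of each of the last $w$ queries over the cache, and evict the token with the smallest total score. Window scores of this kind are used in SnapKV [3].

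### 2.2 Related Work

H2O [4] gives a guarantee of $1-1/e$ type under a dynamic submodularity assumption. Duong et al. [5] observe that deterministic eviction requires a token to clear the cutoff at every step, with the weights treated as given. Bui et al. [6] bound the time a token stays in a relaxed top-$K$ region, assuming an exit probability. Peng et al. [7] obtain heavy-hitter guarantees for a Misra–Gries memory. Space and risk bounds for general compressors appear in [8, 9, 10]. To our knowledge, no earlier work identifies the cache produced by repeated score-based eviction.

The closest geometric result is the limit shape of convex hull peeling, due to Calder and Smart [11]. Peeling removes whole layers from a fixed sample. Here points keep arriving, including outside the current shape, and these arrivals intercept evictions. Our proof uses Loynes's monotone construction [12] and the doubling of variables of Kružkov [13], which Rezakhanlou [14] applied to attractive particle systems.

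## 3 The Limit Shape of the Cache

Section 3.1 states the main theorem. Section 3.2 compares the survivors with the important tokens, and Section 3.3 treats high dimension. All proofs are in Appendix A.

### 3.1 The Survivors Fill a Convex Set

**Observation.** Each greedy step spares a half-space of keys, so a token survives by lying in an intersection of half-spaces. This intersection is random and depends on when the token arrived. The theorem says that both dependencies disappear in the limit.

**Theorem 3.1.** *Suppose that $\nu$ has a density. There is an increasing family of closed convex sets $(K_\beta)_{0<\beta<1}$, depending only on the law of the stream, with $\nu(K_\beta)=\beta$ and the following property. Almost surely, whenever $T\to\infty$ and $B/T\to\beta$,*
$$\big|\,S_T\ \triangle\ \{j\le T:k_j\in K_\beta\}\,\big|=o(T).$$
*If an orthogonal map, applied to all keys and queries, preserves the law of the stream, then it preserves every $K_\beta$.*

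A protected window of $r$ recent tokens is covered by applying the theorem to $(k_{t-r},q_t)$.

Rotary embeddings are also covered when the unrotated stream is weakly mixing. Apply to all vectors one Haar-random element of the closed group generated by the rotation. This changes no logit and makes the rotated stream stationary and ergodic.

### 3.2 The Important Tokens Lie Outside a Convex Set

The cache with the largest mean retained attention is asymptotically a superlevel set of $g$. Its complement is convex, so it can rarely agree with $K_\beta$.

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold almost surely.*

1. *Suppose that the density of $\nu$ is everywhere positive. The greedy cache asymptotically maximizes $\mathbb E_qM_T(S,q)$ over $|S|=B$ if and only if the queries are almost surely positive multiples of one fixed vector.*
2. *Suppose that $\nu$ is a centered Gaussian and the stream has the same law as its negative. Then $\lim M_T(S_T,q)\le\beta$ for every $q$. A uniformly random cache attains $\beta$.*
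3. *Suppose that the law of the stream is invariant under all orthogonal maps. Then $K_\beta$ is a centered ball, and the greedy cache asymptotically minimizes $\mathbb E_qM_T(S,q)$ over $|S|=B$.*

Part 2 includes centered jointly Gaussian ergodic streams with any nondegenerate key covariance. The persistence hypothesis does not prevent these failures.

**Proposition 3.3.** *For all $\beta,\varepsilon\in(0,1)$ there is a bounded i.i.d. stream on which, almost surely as $T\to\infty$ and $B/T\to\beta$:*

- *the persistence ratio tends to $1$;*
- *the tokens that are ever pivotal form at most an $\varepsilon$ fraction of the sequence and receive at least $1-\varepsilon$ of the attention;*
- *the greedy cache contains only $o(T)$ of them.*

**Implication.** Liu et al. note that their rule keeps the top tokens if the ranking never changes. Part 1 of the corollary shows that this condition is also necessary for optimality. Proposition 3.3 shows that even a perfect persistence ratio cannot replace it.

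### 3.3 High Dimension

Theorem 3.1 fixes $d$. The preference for short keys also holds when $T$ is far below $2^d$.

**Theorem 3.4.** *Let the norms of the first $T\ge2$ keys and queries be arbitrary fixed positive numbers, and let their directions be independent and uniform. Let $0<\delta<1/2$, and suppose that at most $B-\delta T$ keys have norm below $\ell>0$. Then the greedy rule evicts, in expectation, at most $3\delta T$ tokens of norm below*
$$\Big(1-C\sqrt{\tfrac{\log(1/\delta)}{\min(d,\log T)}}\Big)\,\ell,$$
*where $C$ is an absolute constant.*

## 4 Eviction with a History Window

We now let $w\to\infty$ as $B\to\infty$, at any rate. This removes the noise of individual queries. The outcome then depends on how the window is summarized.

### 4.1 Counting Low Scores

**Intuition.** The counter compares scores normalized over $B$ tokens with a threshold designed for $t$ tokens. At first the threshold is hard to clear, and only long keys ever clear it. As $t/B$ grows it becomes easy to clear, and only long keys ever fall below it.

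Let $d\ge2$, let $\nu$ have a rotation-invariant density, and let $Q$ be uniform on the sphere of radius $\rho$. Then $Z(q)=Z>1$ is constant on that sphere, and $g(x)$ increases strictly with $\|x\|$. Let $H(p)$ be the $\nu$-integral of $g$ over the fraction $p$ of keys with the largest norms.

Compression $i\ge0$ happens at step $s_iB$, where $s_i=1+i/2$. Define
$$z_0=Z,\qquad z_{i+1}=Z\Big(s_iH\big(\tfrac1{2s_i}\big)+\tfrac12\Big),\qquad i^*=\min\{i:z_i\le s_i\}.$$
Since $H(p)\to0$ as $p\to0$, the index $i^*$ is finite. Since $H(p)\ge p$, we have $s_{i^*}\ge z_{i^*}\ge Z$, and hence $i^*\ge1$.

**Theorem 4.1.** *Assume that $z_{i^*}\ne s_{i^*}$, and fix $\kappa\ge1$ with*
$$\nu\big(\rho\|x\|\le\log(\kappa Z)\big)<\tfrac1{2\kappa}.\tag{1}$$
*For compressions with $s_i\le\kappa$, the following hold in probability, up to $o(B)$ tokens.*

1. *If $i<i^*$, the counter rule keeps the $B/2$ most important tokens seen so far.*
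2. *Compression $i^*$ discards all but a fraction $1/(2s_{i^*})$ of the tokens kept by the previous compression.*
3. *If $i\ge i^*$, the rule keeps the less important half of the cache. In the limit, it retains strictly less attention than the last $B/2$ tokens would.*
4. *If the threshold $1/t$ is replaced by $1/B$, the conclusion of part 1 holds for all these compressions.*

Condition (1) prevents ties from deciding the outcome. For standard Gaussian keys and fixed $\rho,\kappa$, it holds for all large $d$. In that case $Z=e^{\rho^2/2}$. Moreover $\operatorname{Var}_\nu g=\mathbb E\,e^{\langle q,q'\rangle}-1\to0$ as $d\to\infty$, where $q,q'$ are independent queries. So $z_i\to Z$, and the reversal occurs near $t/B=e^{\rho^2/2}$.

### 4.2 Averaging Scores

Averaging has a guarantee that needs neither symmetry nor a density. We measure a cache by the geometric mean of its retained attention,
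$$G_T(S)=\exp\big(\mathbb E_q\log M_T(S,q)\big).$$
The quantity $-\log G_T(S)$ is the mean divergence $\mathrm{KL}(\text{compressed attention}\,\|\,\text{full attention})$.

**Theorem 4.2.** *Suppose that keys and queries are bounded, and let $B/T\to\beta\in(0,1)$. The cache $\bar S_T$ of the averaging rule satisfies*
$$\frac{G_T(\bar S_T)}{\max_{|S|=B}G_T(S)}\ \ge\ 1-(1-\beta)e^{-(1-\beta)}-o_{\mathbb P}(1)\ \ge\ 1-\frac1e-o_{\mathbb P}(1).$$

The mean divergence is therefore asymptotically within $0.46$ nats of that of the best offline cache. No extra budget, persistence assumption or submodularity assumption is needed.

The reason is that averaged *renormalized* scores form the gradient of $\log G_T$. This objective is the log-optimal portfolio functional [15], and the final recursion is the familiar one from greedy maximization [16].

## 5 Discussion, Limitation, and Future Work

Our results concern one head on a stream that eviction does not alter, and we report no experiments. Apart from Theorem 3.4 they are asymptotic, and the rate in that theorem is slow.

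The statements about key norms need isotropy. Trained heads need not be isotropic, and short keys often receive high attention in them [17]. In particular, we do not claim that Theorem 4.1 explains the empirical $5\times$ limit in [1]. Theorems 3.1 and 4.2 make no symmetry assumption.

Retained attention is also different from output error. In our limit, a uniform sample reproduces the attention output for bounded values while retaining only a fraction $\beta$ of the attention.

Three questions remain open: an explicit evolution equation for $K_\beta$, a convergence rate in Theorem 3.1, and the best constant in Theorem 4.2.

## 6 Conclusion

Persistence of importance does not imply that important tokens persist in the cache. Greedy eviction keeps a convex set of keys, whereas the most important keys lie outside a convex set. Counting low scores can reverse the ranking at a finite compression ratio. Averaging the renormalized scores comes within a constant factor of the best cache.

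## References

[1] Z. Liu et al. Scissorhands: Exploiting the persistence of importance hypothesis for LLM KV cache compression at test time. arXiv:2305.17118.

[2] M. Oren et al. Transformers are multi-state RNNs. EMNLP, 2024.

[3] Y. Li et al. SnapKV: LLM knows what you are looking for before generation. NeurIPS, 2024.

[4] Z. Zhang et al. H2O: Heavy-hitter oracle for efficient generative inference of large language models. NeurIPS, 2023.

[5] D. Duong et al. Forget without compromise: Nexus sampling for streaming KV-cache eviction under fixed budgets. arXiv:2606.23961.

[6] N. Bui et al. Make each token count: Towards improving long-context performance with KV cache eviction. arXiv:2605.09649.

[7] Z. Peng et al. Which evicted tokens should a constant-memory model keep? Heavy-hitter guarantees for streaming attention. arXiv:2612.23871.

[8] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

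[9] J. Y. Chen et al. Towards tight bounds for streaming attention. arXiv:2606.07205.

[10] L. Haverbeck et al. The risk of KV cache compression. arXiv:2607.01520.

[11] J. Calder, C. K. Smart. The limit shape of convex hull peeling. arXiv:1805.08278.

[12] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. Proc. Cambridge Philos. Soc., 1962.

[13] S. N. Kružkov. First order quasilinear equations in several independent variables. Math. USSR-Sbornik, 1970.

[14] F. Rezakhanlou. Hydrodynamic limit for attractive particle systems on $\mathbb Z^d$. Comm. Math. Phys., 1991.

[15] T. M. Cover. An algorithm for maximizing expected log investment return. IEEE Trans. Inform. Theory, 1984.

[16] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.

[17] A. Devoto et al. A simple and effective $L_2$ norm-based strategy for KV cache compression. EMNLP, 2024.

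[18] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.

[19] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[20] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. Ann. Math. Statist., 1962.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

We first compare the cache with a reference process that does not depend on $B$. We then show that every subsequential limit is a nested family of convex sets, and that any two limits coincide.

A *polytope* will mean the convex hull of a nonempty finite set of rational points. For a polytope $A$, let $h_A(q)=\min_{x\in A}\langle q,x\rangle$. At step $t$, tokens are ordered by logit and then by index. A token is *below $A$* if its logit is less than $h_A(q_t)$. Its key then lies outside $A$.

The *reference process* for $A$, started at time $a$, has $R_a=\emptyset$. At each step $t>a$ it adds token $t$, and it removes its lowest token if that token is below $A$. Otherwise the step is *idle*. Thus $|R_b|$ is the number of idle steps in $(a,b]$, and tokens with keys in $A$ are never removed.

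Throughout, times of the form $sB$ are rounded down.

**Lemma A.1.** *For each polytope $A$ there is a deterministic measure $\sigma_A$ on $\mathbb R^d$, of total mass $|\sigma_A|\ge\nu(A)$, with the following property. For each Borel set $U$, almost surely for all $0\le s<s'$, the reference process on $(sB,s'B]$ has $(s'-s)B\,\sigma_A(U)+o(B)$ idle steps with $q_t\in U$.*

*Proof.* One step preserves an inclusion $R\subseteq R'$. Indeed, if $R'$ removes a token that also belongs to $R$, that token is lowest in $R$ and is removed there too. Also, if $R'$ is idle then so is $R$.

Let $\chi_L(t)$ indicate that step $t$ is idle for the process started at $t-L$. By the preceding paragraph, $\chi_L(t)$ decreases in $L$ to a limit $\chi(t)$. For the process started at $a$, the idle indicator at any $t\ge a+L$ lies between $\chi(t)$ and $\chi_L(t)$.

Apply the ergodic theorem to both bounds and let $L\to\infty$. This gives the claim with $\sigma_A(U)=\mathbb E[\chi(0)\mathbf 1(q_0\in U)]$. Since all tokens with keys in $A$ remain, $|\sigma_A|\ge\nu(A)$. ∎

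**Lemma A.2.** *Let $B\le a<b$, and run the greedy cache and the reference process on $(a,b]$. Call token $j$ old if $j\le a$. Let $n(X)$ count the tokens of $X$ with keys outside $A$. Let $N$ count the idle steps at which the cache evicts a token below $A$. Then:*

1. *$n(S_b)\le n(S_a)+n(R_b)$.*
2. *During $(a,b]$, the cache evicts at least $N$ old tokens with keys outside $A$.*

*Proof.* Let $D_t=\{j\in S_t\setminus R_t:k_j\notin A\}$. Adding token $t$ to both processes does not change this set. Let $y$ be the token that the cache then evicts.

A token $z$ can enter $D$ only if the reference process removes it while the cache keeps it. In that case $y$ is lower than $z$. Hence $y$ is below $A$ and is absent from the reference process, so $y$ leaves $D$. Therefore $|D_t|$ never increases.

At a step counted by $N$, nothing enters $D$. The token $y$ is below $A$, so it is absent from the idle reference process, and it leaves $D$. Thus $|D_b|\le|D_a|-N$.

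Part 1 follows from $n(S_b)\le|D_b|+n(R_b)$ and $|D_a|=n(S_a)$. For part 2, note that $D_a$ consists of old tokens with keys outside $A$, and those that are not evicted remain in $D_b$. ∎

**Subsequential limits.** Call a realization *typical* if two conditions hold. First, the empirical key law converges weakly to $\nu$. Second, Lemma A.1 holds for all polytopes $A$, with $U$ any set $\{h_P\le h_{P'}\}$ or its complement, where $P,P'$ are polytopes. These are countably many conditions, so almost every realization is typical. Fix one.

For $s\ge1$, let $\mu_s^B$ be the empirical law of the keys in $S_{sB}$. It is dominated by $s$ times the empirical law of the first $sB$ keys, so these measures are tight. The total variation distance between $\mu_s^B$ and $\mu_{s'}^B$ is at most $|s-s'|+1/B$.

By a diagonal argument, every sequence $B\to\infty$ has a subsequence along which $\mu_s^B\to\mu_s$ weakly for all $s\ge1$. We work along such a subsequence. We have $\mu_s\le s\nu$. Boundaries of convex sets are Lebesgue null, so masses converge on all finite Boolean combinations of closed convex sets.

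Let $K(s)$ be the closed convex hull of the support of $\mu_s$. It has nonempty interior. Write $P\Subset K(s)$ if $P$ is a polytope contained in that interior. An increasing sequence of such polytopes exhausts the interior, and hence exhausts $K(s)$ in $\nu$-measure.

**Lemma A.3.** *If $P\Subset K(s)$, there is $\eta>0$ such that, for large $B$, every step $t>B$ with $|t/B-s|\le\eta$ evicts a token below $P$.*

*Proof.* The polytope $P$ lies in the interior of the convex hull of finitely many support points $x_i$ of $\mu_s$. So for some $\delta>0$,
$$\min_i\langle q,x_i\rangle\le h_P(q)-\delta\|q\|\quad\text{for all }q.$$
Choose $\eta$ so that each open ball of radius $\delta$ around an $x_i$ has $\mu_s$-mass greater than $2\eta$. For large $B$, each ball contains a cached key throughout the stated interval. At every step one of these keys is below $P$, and therefore so is the evicted token. ∎

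**Lemma A.4.** *The sets $K(s)$ decrease in $s$, and $\mu_s=s\,\nu|_{K(s)}$. Moreover, for every $P\Subset K(s)$,*
$$\text{all but }o(B)\text{ steps in }(B,sB]\text{ evict a token below }P.\tag{2}$$

*Proof.* Call $s$ *regular* if $\liminf_{\epsilon\downarrow0}\nu(K(s+\epsilon))\le\nu(K(s))$. If $s$ is irregular, there are rationals $c$ and $b>s$ such that $\nu(K(s))<c<\nu(K(s'))$ for all $s'\in(s,b)$. The pair $(c,b)$ determines $s$, so only countably many $s$ are irregular.

Let $s$ be regular and $P\Subset K(s)$. For small $\epsilon$, apply Lemmas A.1–A.3 on $(sB,(s+\epsilon)B]$ with $A=P$. At least $\epsilon B|\sigma_P|-o(B)$ old tokens are evicted. The cache has constant size, so equally many new tokens survive. All but $o(B)$ of those have keys in $K(s+\epsilon)$. Hence $|\sigma_P|\le\nu(K(s+\epsilon))$, and regularity gives
$$|\sigma_P|\le\nu(K(s)).$$

For any $s'>s$, part 1 of Lemma A.2 now gives
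$$\mu_{s'}(P^c)\le\mu_s(P^c)+(s'-s)\big(|\sigma_P|-\nu(P)\big)\le s'\,\nu(K(s)\setminus P).$$
Let $P$ exhaust $K(s)$. We obtain $K(s')\subseteq K(s)$ whenever $s$ is regular and $s'>s$.

Now fix any $s'$ and $P\Subset K(s')$. Then $P\Subset K(s)$ for every regular $s<s'$, so Lemma A.3 applies in a neighborhood of each such $s$. Finitely many of these neighborhoods cover $[1,s']$ except for a set of arbitrarily small length. This proves (2) at $s'$.

By (2), only $o(B)$ tokens with keys in $P$ are evicted by time $s'B$. Letting $P$ exhaust $K(s')$ gives
$$\mu_s\ge s\,\nu|_{K(s')}\quad\text{for all }1\le s\le s'.$$
At $s=s'$ this is an equality, because $\mu_{s'}\le s'\nu$ and $\mu_{s'}$ is carried by $K(s')$. For $s<s'$ it shows that the support of $\mu_s$ contains that of $\mu_{s'}$. ∎

In particular $\nu(K(s))=1/s$, and $S_{sB}$ differs from $\{j\le sB:k_j\in K(s)\}$ in $o(B)$ tokens.

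**Lemma A.5.** *Any two families $K,K'$ obtained in this way coincide, even if they come from different typical realizations.*

*Proof.* Define $W(s,u)=\nu(K(s)\cup K'(u))$. By Lemma A.4, this function is Lipschitz on $[1,\infty)^2$.

Fix $s,u>1$ and $0<\epsilon<\min(s,u)-1$. Choose $P\Subset K(s)$ and $P'\Subset K'(u)$, and put
$$A=\operatorname{conv}(P\cup P'),\qquad U=\{h_P\le h_{P'}\}.$$
Then $h_A=h_P$ on $U$, and $h_A=h_{P'}$ on $U^c$.

Compare the first cache with the reference process for $A$ on $((s-\epsilon)B,sB]$. By (2), all but $o(B)$ of the steps with $q_t\in U$ evict a token below $A$. All but $o(B)$ of the old tokens evicted in this interval have keys in $K(s-\epsilon)\setminus K(s)$. Lemma A.1 and part 2 of Lemma A.2 therefore give
$$\epsilon\,\sigma_A(U)\le s\,\nu\big(K(s-\epsilon)\setminus(K(s)\cup P')\big).$$
The same argument for the second cache gives
$$\epsilon\,\sigma_A(U^c)\le u\,\nu\big(K'(u-\epsilon)\setminus(K'(u)\cup P)\big).$$

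The measure $\sigma_A$ is the same in both inequalities, and $|\sigma_A|\ge\nu(P\cup P')$. Add them, and let $P$ and $P'$ exhaust their sets:
$$\epsilon W(s,u)\le s\,[W(s-\epsilon,u)-W(s,u)]+u\,[W(s,u-\epsilon)-W(s,u)].$$
Thus, wherever $W$ is differentiable,
$$W+s\,\partial_sW+u\,\partial_uW\le0.$$

By the theorems of Rademacher and Fubini, for almost every $c>1$ the locally Lipschitz function $s\mapsto sW(s,cs)$ has nonpositive derivative almost everywhere. Hence $sW(s,cs)\le W(1,c)\le1$. Letting $c\downarrow1$ gives
$$\nu(K(s)\cup K'(s))\le1/s.$$
Each of the two sets already has measure $1/s$, so they agree up to a $\nu$-null set. Therefore $\mu_s=\mu'_s$, and $K(s)=K'(s)$. ∎

We can now prove the theorem. Set $K_\beta=K(1/\beta)$. By Lemma A.5, this set is deterministic and independent of the subsequence, so the convergence holds along the full sequence. If $B/T\to\beta$, then $T-B/\beta=o(B)$, and Lemma A.4 gives the stated estimate.

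Finally, an orthogonal map applied to all keys and queries changes no logit. It therefore maps the limit shape of the stream to that of the transformed stream. If the two laws agree, so do the shapes. ∎

### A.2 Proof of Corollary 3.2

Finiteness of $Z$ implies $\int e^{c\|x\|}d\nu<\infty$ for all $c$. By the ergodic theorem, the corresponding empirical averages are almost surely bounded, which gives uniform integrability. So if $\frac1T\sum_{j\in S}\delta_{k_j}\to\lambda$ weakly, then
$$M_T(S,q)\to\frac1{Z(q)}\int e^{\langle q,x\rangle}d\lambda,\qquad \mathbb E_qM_T(S,q)\to\int g\,d\lambda.\tag{3}$$
The first convergence is locally uniform in $q$. For sets of size $B$, every subsequential limit $\lambda$ has mass $\beta$ and satisfies $\lambda\le\nu$. For the greedy cache, $\lambda=\nu|_{K_\beta}$.

**Part 1.** If all queries point in one direction, the rule keeps exactly the top $B$ tokens.

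Conversely, suppose that the greedy cache is asymptotically optimal. The convex function $g$ has integral $1$ against a positive density, so it is finite everywhere. It is strictly convex along any direction $v$ with $Q(\langle q,v\rangle\ne0)>0$, so its level sets are null.

By (3), optimality forces $K_\beta=\{g\ge c\}$ up to a null set, for some $c$. The convex sets $K_\beta$ and $\{g<c\}$ then have disjoint nonempty interiors and cover almost all of $\mathbb R^d$. A separating hyperplane shows that $K_\beta$ is a half-space. Let $u$ be its inward normal.

If $q$ is not a positive multiple of $u$, then $\inf_{x\in K_\beta}\langle q,x\rangle=-\infty$. Suppose that this has probability $p>0$. For each $L$, choose $P\Subset K_\beta$ with
$$Q\big(h_P(q)<-L\|q\|\big)\ge p/2.$$
By (2) and the ergodic theorem, at least $(1-\beta)Tp/2-o(T)$ evicted keys have norm above $L$. Hence $\nu(\|x\|>L)\ge(1-\beta)p/2$ for every $L$, which is impossible.

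**Part 2.** By Theorem 3.1, $K_\beta=-K_\beta$. For $\nu=N(0,\Sigma)$, the first limit in (3) equals $\nu(K_\beta-\Sigma q)$. Anderson's inequality [18] states that translating a symmetric convex set cannot increase its centered Gaussian measure. So the limit is at most $\beta$. A uniformly random cache has $\lambda=\beta\nu$.

**Part 3.** The set $K_\beta$ is closed, convex and orthogonally invariant, with measure in $(0,1)$. It is therefore a centered ball. The function $g$ is convex and radial, so it is nondecreasing in $\|x\|$. Hence $\nu|_{K_\beta}$ minimizes $\int g\,d\lambda$ over $\lambda\le\nu$ of mass $\beta$. ∎

### A.3 Proof of Proposition 3.3

Fix $d\ge2$. Take keys uniform in the unit ball and independent queries uniform on the sphere of radius $\rho$. Then $Z(q)=Z$ is constant on that sphere. Put $r_0=(\log Z)/\rho\in(0,1)$.

The full normalizer at step $t$, divided by $t$, converges to $Z$ uniformly in the query. So for each $\eta>0$, keys of norm below $r_0-\eta$ are never pivotal after some finite time.

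By compactness, there are finitely many caps of queries such that, after some finite time, each key of norm at least $r_0+\eta$ is pivotal for all queries in one of the caps. For large $T$, each cap is visited in every interval of length $\eta T$ within $[1,T]$.

It follows that the tokens that are ever pivotal are those with $\|k_j\|>r_0$, up to $o(T)$ exceptions. Among the first $T/2$ tokens, the same description holds for each half of the steps separately. The persistence ratio therefore tends to $1$.

As $\rho\to\infty$ we have $Z^{1/\rho}\to e$, so $r_0\to1$. The pivotal fraction $1-r_0^d$ tends to $0$. The attention received by the other tokens is
$$\int_{\|x\|\le r_0}e^{\rho(x_1-r_0)}\,d\nu(x),$$
which tends to $0$ by dominated convergence. Finally, $K_\beta$ is the ball of radius $\beta^{1/d}$, which is less than $r_0$ for large $\rho$. ∎

### A.4 Proof of Theorem 3.4

We may assume that $\min(d,\log T)$ exceeds a large constant, since otherwise the claim is empty for large $C$. Let $\omega$ be the uniform measure on the unit sphere, and let $u_j=k_j/\|k_j\|$. We use Lévy's inequality [19]: a $1$-Lipschitz function differs from its median by at least $x$ on a set of measure at most $2e^{-cdx^2}$.

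Choose $a$ so that the cap $\{v:\langle v,u_1\rangle\ge a\}$ has measure $1/(2T)$. A coordinate of $v$ has density of order $\sqrt d\,(1-x^2)^{(d-3)/2}$. Integrating over $[x,x+d^{-1/2}]$ bounds its upper tail from below by $c_1e^{-C_1dx^2}$ for $0\le x\le1/4$. Therefore
$$a\ge c_2\sqrt{\min(d,\log T)/d}.$$

Let $N(v)$ count the indices $j\le T$ with $\langle v,u_j\rangle\ge a$. Then $\mathbb E\int N^2d\omega\le3/4$. So with probability at least $1-\delta$, the keys satisfy $\int N^2d\omega\le1/\delta$. Fix such keys.

For a set $J$ of tokens, put $f_J(v)=\max_{j\in J}\langle v,u_j\rangle$. For *every* $J$ with $|J|\ge\delta T$, Cauchy–Schwarz gives
$$\omega(f_J\ge a)\ge\frac{(|J|/2T)^2}{\int N^2d\omega}\ge\frac{\delta^3}4.$$
A union bound gives $\omega(f_{[T]}\ge a)\le1/2$. Lévy's inequality first locates the medians and then bounds the tails. With $x=C_2\sqrt{\log(1/\delta)/d}$, it yields
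$$\omega(f_J<a-x)\le\delta,\qquad\omega(f_{[T]}>a+x)\le\delta.$$
We may again assume that $x<a$.

At a step $t>B$, let $J$ be the cached tokens of norm at least $\ell$. Then $|J|\ge\delta T$. Given the keys and the earlier queries, $J$ is fixed and $v=-q_t/\|q_t\|$ is uniform. So with conditional probability at least $1-2\delta$, the evicted token $y$ satisfies
$$\|k_y\|(a+x)\ge\langle v,k_y\rangle\ge\ell(a-x).$$
This gives $\|k_y\|\ge(1-2x/a)\ell$. Summing the failure probabilities over all steps gives at most $3\delta T$. ∎

### A.5 Proof of Theorem 4.1

There are finitely many compressions with $s_i\le\kappa$. The empirical law of each query window tends to $Q$ in probability. By passing to subsequences, we may assume that it does so almost surely. Weak convergence to a law that gives no mass to hyperplanes is uniform over half-spaces [20].

Suppose inductively that the key law of the cache, just before compression $i$, converges to a rotation-invariant $\mu_i$ with $\nu/2\le\mu_i\le s_i\nu$. This holds for $\mu_0=\nu$. If the retained half converges to a measure $\lambda_i$ of mass $1/2$, then $\mu_{i+1}=\lambda_i+\nu/2$.

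As in (3), the cache normalizer divided by $B$ converges, uniformly over the query sphere, to
$$z=Z\int g\,d\mu_i\in(1,s_iZ].$$
A query marks the key $x$ when $\langle q,x\rangle<\theta+o(1)$, where $\theta=\log(z/s_i)$. If $\theta\ne0$, the fraction of marks converges, uniformly in $x\ne0$, to
$$\psi(\|x\|)=\mathbb P\Big(\xi<\frac{\theta}{\rho\|x\|}\Big),$$
where $\xi$ is a coordinate of a uniform unit vector.

The function $\psi$ is constant for $\|x\|\le|\theta|/\rho$. Beyond that radius it is strictly decreasing if $\theta>0$, and strictly increasing if $\theta<0$. Since $|\theta|\le\log(\kappa Z)$, condition (1) shows that the flat part has $\mu_i$-mass below $1/2$. Therefore, up to $o(B)$ tokens, *the rule keeps the longer half of the keys if $\theta>0$, and the shorter half if $\theta<0$.*

**Part 1.** The case $i=0$ follows from $z_0=Z>1$. Suppose that part 1 holds at compression $i-1$. Let $E$ be the set of longest keys with $\nu(E)=1/(2s_{i-1})$. Then
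$$\mu_i=s_{i-1}\nu|_E+\nu/2,\qquad z=z_i.$$
On $E$ we have $\mu_i=s_i\nu$, and $\mu_i(E)=s_i/(2s_{i-1})>1/2$. Thus the longer half of $\mu_i$ consists of the longest keys seen so far. If $i<i^*$, then $\theta>0$ and this half is kept.

**Part 2.** At $i=i^*$ we have $\theta<0$, so the same half is discarded. The surviving part of $E$ has relative $\nu$-measure $1-s_{i-1}/s_i=1/(2s_i)$. The previously kept tokens are distributed proportionally to $\nu|_E$, so the same fraction of them survives.

**Part 3.** When $\theta<0$, the measure $\lambda_i$ is the unique minimizer of $\int g\,d\lambda$ over $\lambda\le\mu_i$ of mass $1/2$. The measure $\nu/2$ is also feasible. It differs from $\lambda_i$, because it gives positive mass to the region occupied by the discarded half. Hence $\int g\,d\lambda_i<1/2$.

By (3), the retained attention tends to $s_i^{-1}\int g\,d\lambda_i$. This is less than $1/(2s_i)$, the limit for the last $B/2$ tokens. At the next compression,
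$$z=Z\Big(\int g\,d\lambda_i+\tfrac12\Big)<Z\le s_{i^*}<s_{i+1},$$
so $\theta$ stays negative.

**Part 4.** With threshold $1/B$, we have $\theta=\log z\in(0,\log(\kappa Z)]$ at every compression. The argument for part 1 then applies throughout. ∎

### A.6 Proof of Theorem 4.2

For a probability measure $\mu$ on the bounded set of keys, define
$$Z_\mu(q)=\int e^{\langle q,x\rangle}d\mu,\qquad F(\mu)=\mathbb E_q\log Z_\mu(q),\qquad g_\mu(x)=\mathbb E_q\frac{e^{\langle q,x\rangle}}{Z_\mu(q)}.$$
The ratios $e^{\langle q,x\rangle}/Z_\mu(q)$ are bounded and Lipschitz in $(q,x)$, uniformly in $\mu$. They are also Lipschitz in $\mu$ for total variation.

By stationarity and ergodicity, the empirical law of keys or queries over any interval of growing length converges to its marginal in expected bounded-Lipschitz distance. The rate does not depend on where the interval lies. All empirical errors below are therefore uniform in $\mu$, even when $\mu$ depends on the data.

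Let $\mu_t$ be the empirical key law of $\bar S_t$, and let $y$ be the token evicted at step $t$. Multiply the window-averaged scores by $B+1$, so that their mean over the cache is $1$. The score of $y$ is at most $1$ and at most the score of token $t$. Hence
$$g_{\mu_{t-1}}(k_y)\le\min\{1,\ g_{\mu_{t-1}}(k_t)\}+\epsilon_t,$$
where $\epsilon_t\ge0$ and $\sup_t\mathbb E\epsilon_t=o(1)$.

Since $\mu_t-\mu_{t-1}=(\delta_{k_t}-\delta_{k_y})/B$, a Taylor expansion gives
$$F(\mu_t)-F(\mu_{t-1})\ge\frac{(g_{\mu_{t-1}}(k_t)-1)_+-\epsilon_t}{B}-O(B^{-2}).\tag{4}$$

Let $\pi$ be the empirical key law of an optimal set of size $B$, and let $\nu_T$ be that of all $T$ tokens. Then $\pi\le(T/B)\nu_T$. For every $\mu$, Jensen's inequality gives
$$\int(g_\mu-1)_+\,d\nu_T\ \ge\ \frac BT\Big(\mathbb E_q\frac{Z_\pi(q)}{Z_\mu(q)}-1\Big)\ \ge\ \frac BT\Big(e^{F(\pi)-F(\mu)}-1\Big).\tag{5}$$

Put $\gamma_t=e^{F(\mu_t)-F(\pi)}\le1$. The ratio in the theorem is $\gamma_T$. Split $(B,T]$ into blocks of length $L=\lfloor\sqrt B\rfloor$. Within a block, $\mu_t$ changes by $O(L/B)$. The empirical key law of the block and $\nu_T$ both tend to $\nu$. Summing (4) over a block and applying (5), we get
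$$F(\mu_{t+L})-F(\mu_t)\ge\frac LT\Big(\frac1{\gamma_t}-1\Big)-\frac LB\epsilon'_t,$$
where again $\epsilon'_t\ge0$ and $\sup_t\mathbb E\epsilon'_t=o(1)$. Using $e^x\ge1+x$, this becomes
$$1-\gamma_{t+L}\le\Big(1-\frac LT\Big)(1-\gamma_t)+\frac LB\epsilon'_t.$$

Iterate over the blocks. The last incomplete block contributes $O(L/B)$, so
$$1-\gamma_T\le e^{-(1-\beta)}(1-\gamma_B)+o_{\mathbb P}(1).$$
Finally, $\mu_B\to\nu$ and $\pi\le(T/B)\nu_T$ give $\gamma_B\ge\beta-o_{\mathbb P}(1)$. This proves the first inequality. The second follows from $xe^{-x}\le1/e$. ∎
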